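# Exact size and third-order power of four tests in the Birnbaum–Saunders regression model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Birnbaum–Saunders regression the likelihood ratio, Wald, score and gradient tests are known to attain their nominal level only approximately, even after Bartlett-type correction. We show that the size error can be removed altogether by letting the critical value depend on a residual sum of squares. For every design, at most one such critical value gives a similar test, and it is determined by a Volterra equation. We prove that it exists when the number of regressors is fixed, the sample size $n$ is large enough, and the leverages are bounded by a negative power of $n$. The null rejection probability then equals the nominal level for all values of the nuisance coefficients and the shape parameter. When the leverages are of order $n^{-1}$, the local power is within $O(n^{-3/2+\delta})$ of that of the infeasible test calibrated at the true shape, uniformly in the shape.

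**Keywords:** Bartlett correction; Birnbaum–Saunders distribution; Gradient test; Likelihood ratio test; Local power; Score test; Similar test; Wald test.

## 1. Introduction

Birnbaum and Saunders (1969) derived a two-parameter distribution for the life of a specimen that fails through the growth of a fatigue crack. It is now a standard model in reliability; see the survey by Balakrishnan and Kundu (2019). Covariates were brought in by Rieck and Nedelman (1991). In their Birnbaum–Saunders ($\mathcal{BS}$) regression model the log-lifetimes satisfy
$$
y_i=x_i^\top\beta+\varepsilon_i,\qquad \frac2\alpha\sinh\frac{\varepsilon_i}{2}\ \text{ independent }N(0,1),\qquad i=1,\dots,n, \tag{1}
$$
where $\beta\in\mathbb R^p$ and the shape $\alpha>0$ are unknown.

Lemonte and Ferrari (2010) compared the likelihood ratio, Wald and score tests for a subset of the coefficients with the gradient test of Terrell (2002). They found that the four local powers agree through order $n^{-1/2}$, so that the choice among the tests comes down to size. In their simulation with $n=25$, $p=7$ and $\alpha=0.5$, the four nominal 5% tests had sizes 11.3%, 14.6%, 7.9% and 8.2%. To compare powers fairly they simulated critical values at the true $\alpha$, which a data analyst cannot do.

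Several corrections reduce the size error. Lemonte et al. (2010) obtained the Bartlett correction of the likelihood ratio statistic, which leaves an error of order $n^{-2}$, and they also studied the parametric bootstrap. The score statistic was corrected by Lemonte and Ferrari (2011), and the gradient statistic, in general models, by Vargas et al. (2013).

Other methods give finite-sample guarantees. Maximising a $p$-value over $\alpha$ (Dufour, 2006) gives a valid but generally conservative test. Permutation methods (Lei and Bickel, 2021; Li et al., 2026) need only exchangeable errors, but they use other statistics, and we know of no result showing that they match likelihood tests in power through order $n^{-1}$. Conditioning on an approximately sufficient statistic (Barber and Janson, 2022) is again approximate.

We ask whether the four statistics themselves can be given data-dependent critical values with no size error. Such a test is called *similar*. The question goes back to Welch (1947), who sought such a critical value for the Behrens–Fisher problem as a power series. There Linnik (1964) proved that no exact critical value exists under mild regularity conditions. Hence corrections of successive orders need not approximate any exact test. Constructions of similar tests without a complete sufficient statistic, such as that of Wijsman (1958), rely on a low-dimensional sufficient statistic, and none is available for (1).

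For the $\mathcal{BS}$ regression model the answer is positive. Theorem 1 identifies the only possible critical value, for any design. Theorem 2 shows that it is exact over the whole range $0<\alpha<\infty$ once the sample is large enough. Theorem 3 shows that the resulting test has the power of the test calibrated at the true $\alpha$, through order $n^{-1}$ when the leverages are of order $n^{-1}$. Thus the size-corrected power curves studied by Lemonte and Ferrari are attained, to third order, by feasible tests of exact size.

Section 2 sets out the statistics and two analytic tools. Section 3 derives the equation for the critical value. Section 4 treats size and local power, and Section 5 discusses the scope of the results. Two lemmas are proved in the appendices.

## 2. Background

Let $X=(X_1\ X_2)$ have full rank, with $q\ge1$ and $k=p-q\ge1$ columns in its two blocks. We test $\mathcal H_0:\beta_2=\beta_2^{(0)}$. A linear reparametrisation, which does not affect the statistics, allows us to take $\beta_2^{(0)}=0$ and $X^\top X=I_p$. The maximal leverage is then $h=\max_i\|x_i\|^2\ge p/n$. Put
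$$
Q(e)=\sum_i(\cosh e_i-1),\qquad J(e)=\prod_i\cosh(e_i/2).
$$
The error vector has density $(2\pi\alpha^2)^{-n/2}J\exp(-Q/\alpha^2)$, and $2Q(\varepsilon)/\alpha^2\sim\chi_n^2$. The profile log-likelihood is
$$
\ell(\beta)=\log J(y-X\beta)-\tfrac n2\log Q(y-X\beta),
$$
attained at $\alpha^2=2Q(y-X\beta)/n$. Write the Fisher information for $\beta$ as $\psi(\alpha)I_p/4$. Hats denote unrestricted estimates and tildes denote estimates under $\mathcal H_0$. The likelihood ratio, Wald, score and gradient statistics are
$$
S_1=2\{\ell(\hat\beta)-\ell(\tilde\beta)\},\quad
S_2=\frac{\psi(\hat\alpha)}4\|\hat\beta_2\|^2,\quad
S_3=\frac{4\|\nabla_2\ell(\tilde\beta)\|^2}{\psi(\tilde\alpha)},\quad
S_4=\nabla_2\ell(\tilde\beta)^\top\hat\beta_2 .
$$

The likelihood equations may have several roots. In each of the two models we use the root nearest to the unique minimiser of the convex function $Q(y-X\beta)$, breaking ties equivariantly. If a root is missing, or if $y$ lies in the span of $X$, we set $S_j=0$.

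Let $V$ be the span of $X_1$. A statistic is *invariant* if it is unchanged by $y\mapsto y+v$ for $v\in V$. The $S_j$ are invariant, and so is
$$
D=\min_{v\in V}Q(y-v).
$$
When the residuals are small, $2D$ is close to the usual residual sum of squares.

Let $r=y-v$ at the minimising $v$. Every invariant statistic is a function of $r$. We parametrise $r$ by its projection on $V^\perp$ and write $dr$ for Lebesgue measure there. Under $\mathcal H_0$ we have $\varepsilon=r+v$ with $v\in V$, and $d\varepsilon=dr\,dv$. On $V^\perp$ the function $D$ is smooth and coercive, has a positive definite Hessian, and vanishes at the origin.

Put $m=q/2$ and $M=\lceil m\rceil$. Let $g_m(\tau)=\tau^{m-1}e^{-\tau}/\Gamma(m)$ for $\tau>0$, and let $g_0$ be the unit mass at zero. Our first tool is a quantitative form of Abel inversion (Gorenflo and Vessella, 1991).

**Lemma 1.** *Let $f(\tau)=\tau^{m-1}F(\tau)$ with $F\in C^M[0,\infty)$, and put $f^\circ=\Gamma(m)F(0)$. There is a continuous function $\mathcal Kf$ on $[0,\infty)$, linear in $f$, such that $f=f^\circ g_m+g_m*\mathcal Kf$ and*
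$$
|\mathcal Kf(\tau)|\le Ce^{-\tau/2}\|F\|_{C^M[0,2]}
+C\Big\{g_{M-m}*\Big(1_{[1,\infty)}\sum_{j\le M}|f^{(j)}|\Big)\Big\}(\tau). \tag{2}
$$
*Moreover, if $\Psi$ is uniformly locally integrable on $(-\infty,s_1)$ and $g_m*\Psi=0$ almost everywhere there, then $\Psi=0$ almost everywhere there.*

*Proof.* We have $g_{M-m}*g_m=g_M$ and $(1+d/d\tau)^Mg_M=g_0$. So convolution with $g_m$ is inverted by $f\mapsto(1+d/d\tau)^M(g_{M-m}*f)$, taken in the sense of distributions. This proves the last assertion.

Use a fixed smooth cutoff to split $f$ into a part supported in $[1,\infty)$ and a part $e^{-\tau}\tau^{m-1}F_1(\tau)$ supported in $[0,2]$. The first part gives the second term of (2). The convolution of the second part with $g_{M-m}$ is
$$
\frac{\Gamma(m)}{\Gamma(M)}e^{-\tau}\tau^{M-1}\,\mathbb E F_1(\tau\mathsf b),
$$
where $\mathsf b$ is Beta$(m,M-m)$, or $\mathsf b=1$ if $M=m$. Applying $(1+d/d\tau)^M$ gives a mass $f^\circ$ at zero and a continuous function bounded by $Ce^{-\tau}(1+\tau)^{M-1}\|F_1\|_{C^M}$. ∎

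Our second tool is a formula in polar coordinates on $V$. Let $\Delta(v)$ be $Q(r+v)-D$, or a smooth transformation of it that has positive derivative, fixes zero and is unbounded. On the line $v=\rho\omega$, the map $\rho\mapsto u=\operatorname{sign}(\rho)(2\Delta)^{1/2}$ is a diffeomorphism of $\mathbb R$. For a smooth weight $\varpi$, the image of $\varpi(r+v)\,dv$ under $\Delta$ has density
$$
(2\tau)^{m-1}H(\sqrt{2\tau}),\qquad H=\int_{\|\omega\|=1}H_\omega\,d\omega,\qquad
H_\omega(u)=\varpi(r+\rho\omega)\Big(\frac\rho u\Big)^{q-1}\frac{d\rho}{du}. \tag{3}
$$
The function $H$ is smooth and even, so $H'(u)/u=\int_0^1H''(\iota u)\,d\iota$. Consequently $H(\sqrt{2\tau})$ is smooth on $[0,\infty)$, and its $C^M[0,2]$ norm is at most $\|H\|_{C^{2M}[0,2]}$. Lemma 1 therefore applies to (3).

## 3. Similar tests in the $\mathcal{BS}$ regression model

In this section $S$ is any invariant real statistic, $\gamma\in(0,1)$ is the nominal level, and $n\ge q+2$.

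Let $j_r(\tau)$ be the density (3) for $\varpi=J$ and $\Delta=Q(r+v)-D$. Its leading coefficient is
$$
w(r)=j_r^\circ=(2\pi)^mJ(r)\det\{X_1^\top\operatorname{diag}(\cosh r_i)X_1\}^{-1/2}.
$$
Disintegrate $w(r)\,dr=W(t)\,dt\,\mu_t(dr)$, where $\mu_t$ is a probability measure on $\{D=t\}$. None of these objects involves an unknown parameter.

Fix a nonzero $o\in V^\perp$, to be used only for breaking ties, and define
$$
U(r)=\mu_{D(r)}\{r':S(r')>S(r)\}+\mu_{D(r)}\{r':S(r')=S(r),\ o^\top r'>o^\top r\}.
$$
The level sets of $D$ are strictly convex hypersurfaces, so $o^\top r$ has no atoms under $\mu_t$. Hence $U$ is uniform on $(0,1)$ under every $\mu_t$. We consider the nonrandomised tests
$$
\phi=1\{U\le\zeta(D)\}. \tag{4}
$$
Let $c(t)$ be an upper $\zeta(t)$-quantile of $S$ under $\mu_t$. Almost surely, (4) rejects if $S>c(D)$ and accepts if $S<c(D)$. Conversely, every test $1\{S>c(D)\}$ is almost surely of the form (4).

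The function $\zeta$ will be determined by the Volterra equation
$$
\zeta(t)=\gamma-\int_0^t\frac{W(t')}{W(t)}\int\big[1\{U(r)\le\zeta(t')\}-\gamma\big]\frac{\mathcal Kj_r(t-t')}{w(r)}\,\mu_{t'}(dr)\,dt'. \tag{5}
$$

**Theorem 1.** *Equation (5) has exactly one solution $\zeta$ that is bounded on bounded intervals. It is continuous and $\zeta(0+)=\gamma$. Let $t^*=\inf\{t:\zeta(t)\notin[0,1]\}$, and let $\phi$ be the corresponding test (4).*

*(a) Under $\mathcal H_0$, $\mathbb E\{\phi\mid Q(\varepsilon)=t\}=\gamma$ for almost every $t<t^*$. Hence, for all $\beta_1$ and $\alpha$,*
$$
|\mathbb E\phi-\gamma|\le\Pr(\chi_n^2>2t^*/\alpha^2).
$$

*(b) A similar test of level $\gamma$ and of the form (4) exists if and only if $t^*=\infty$. It then equals $\phi$ almost surely.*

*Proof.* Fix $t_1<\infty$. The function $W$ is continuous and positive, and it is comparable to $t^{(n-q)/2-1}$ on $(0,t_1]$. So $W(t')/W(t)$ is bounded for $t'\le t\le t_1$. By (2) and (3), $\mathcal Kj_r(\tau)/w(r)$ is jointly continuous, and hence bounded for $D(r)\le t_1$ and $\tau\le t_1$.

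Since $U$ is uniform, the right sides of (5) for two functions $\zeta_1,\zeta_2$ differ by at most $C\int_0^t|\zeta_1-\zeta_2|$. Picard iteration gives existence and uniqueness. Dominated convergence gives continuity, and $|\zeta(t)-\gamma|\le Ct$ on $(0,t_1]$.

Now let $\phi$ be any invariant test. Its null rejection probability is $\mathbb E\phi(\varepsilon)$. In the model for the unobserved vector $\varepsilon$, the statistic $Q(\varepsilon)$ is sufficient for $\alpha$ and complete. As in Lehmann and Scheffé (1950), $\phi$ is similar if and only if $\mathbb E(\phi-\gamma\mid Q=t)=0$ for almost every $t$.

This conditional expectation is a positive multiple of $\int_{D<t}(\phi-\gamma)j_r(t-D)\,dr$. By Lemma 1, that integral equals $(g_m*\Psi)(t)$, where
$$
\Psi(t)=W(t)\{\mu_t(\phi)-\gamma\}+\int_{D<t}(\phi-\gamma)\,\mathcal Kj_r(t-D)\,dr .
$$
For a test (4), we have $\mu_t(\phi)=\zeta(t)$ whenever $\zeta(t)\in[0,1]$, and then $\Psi(t)=0$ is equation (5). This proves (a) and the sufficiency in (b).

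Conversely, suppose that a function $\zeta_1$ with values in $[0,1]$ gives a similar test. Then $\Psi=0$ almost everywhere by Lemma 1, so $\zeta_1$ solves (5) almost everywhere. Uniqueness gives $\zeta_1=\zeta$ almost everywhere, and continuity gives $t^*=\infty$. ∎

The equation is triangular because $D\le Q(\varepsilon)$. The conditional size at $Q=t$ involves only the critical values at $D\le t$, and so they can be chosen in increasing order of $D$. For every design, part (a) gives a size error that is exponentially small in $\alpha^{-2}$ as $\alpha\to0$. The remaining problem is to show that $\zeta$ never leaves $[0,1]$.

## 4. Size and local power

From now on $S$ is one of $S_1,\dots,S_4$, and $\phi$ and $c$ are the test and critical value of Theorem 1. Write $\bar G(c)=\Pr(\chi_k^2>c)$, and define $c_0$ by $\bar G(c_0)=\gamma$. Fix $p$, $0<\delta<d<1$, $0<\gamma_0<1/2$ and $\lambda_0>0$. Constants may depend on these numbers, but not on $n$, $X$, $\alpha$ or $\beta$.

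**Theorem 2.** *There are $n_0$ and $C$ such that the following holds for every $n\ge n_0$, every design with $h\le n^{-d}$, and every $\gamma\in[\gamma_0,1-\gamma_0]$.*

*(a) The test is exactly similar:*
$$
\mathbb E_{\beta_1,\alpha}\,\phi=\gamma\qquad\text{for all }\beta_1\in\mathbb R^q\text{ and all }\alpha\in(0,\infty).
$$

*(b) $|c(t)-c_0|\le Chn^\delta$ for almost every $t>0$.*

*(c) The tests at two such levels that differ by at least $1/n$ are almost surely nested.*

Let $\phi_\alpha$ be the infeasible test that compares $S$ with its exact upper $\gamma$-quantile at the true shape $\alpha$, randomising at ties if necessary.

**Theorem 3.** *Under the conditions of Theorem 2, for all $\alpha>0$ and all $\beta$ with noncentrality $\psi(\alpha)\|\beta_2\|^2/4\le\lambda_0$,*
$$
\mathbb E_{\beta,\alpha}|\phi-\phi_\alpha|\le C\,h\,n^{-1/2+\delta}.
$$

If $h=O(n^{-1})$, the two tests disagree with probability $O(n^{-3/2+\delta})$. Their local powers therefore coincide through order $n^{-1}$.

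### 4.1. A change of scale

The kernel in (5) is not small, so we first change the scale of $Q$. Let
$$
\Lambda(t)=\frac n2\log t-\frac n6\log(2n+3t),\qquad \frac n{3t}\le\Lambda'(t)\le\frac n{2t}.
$$
This function maps $(0,\infty)$ onto $\mathbb R$. Put
$$
A=\Lambda(Q(\varepsilon)),\qquad B=\Lambda(D),\qquad T=A-B .
$$
The choice of $\Lambda$ makes the density of $T$ given $A$ close to $g_m$, whatever the value of $A$.

Let $P_s$ and $\mathbb E_s$ refer to the null law of $\varepsilon$ given $A=s$, which is free of $\alpha$. We have $ds\,P_s(d\varepsilon)=\varpi(\varepsilon)\,d\varepsilon$, where $\varpi$ is proportional to $JQ^{1-n/2}\Lambda'(Q)$. For a smooth function $\Omega$, let $f_r[\Omega]$ be the density (3) with weight $\Omega\varpi$ and $\Delta=T$. For bounded invariant $\phi$ and almost every $s$,
$$
\mathbb E_s(\phi\,\Omega)=\int_{B<s}\phi(r)\,f_r[\Omega](s-B)\,dr. \tag{6}
$$

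Put $\eta=hn^\delta$, which tends to zero. A quantity is *negligible* if it is $O(n^{-j})$ for every $j$, uniformly in the design and in (almost every) $s$.

**Lemma 2.** *There is a smooth $\Omega:\mathbb R^n\setminus\{0\}\to[0,1]$ with the following properties.*

*(i) $P_s(\Omega\ne1)$ is negligible, and so are the first $M$ derivatives of $s\mapsto\mathbb E_s(1-\Omega)$. Also $T\le n^{1/2}$ wherever $\Omega>0$.*

*(ii) For $c\in[-\infty,\infty]$, the measure $\mathbb E_s(\Omega;\,S>c,\,T\in d\tau)$ has density*
$$
g_m(\tau)\bar G(c)+\tau^{m-1}F(s,\tau,c),
$$
*where $F$ is continuous and*
$$
|\partial_\tau^i(n\partial_s)^jF|\le C\eta(1+\tau)^{-m-2},\qquad i\le M,\quad j\le M+1.
$$
*The same bounds hold for $\partial_cF$ when $c$ lies in a fixed compact subset of $(0,\infty)$.*

Abel inversion differentiates $q/2$ times, so an event cannot be ignored merely because its probability is small. The next lemma controls the rest of the sample space after inversion.

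**Lemma 3.** *For this $\Omega$, the following quantities are negligible:*
$$
\int_{B<s}\big|\mathcal Kf_r[1-\Omega](s-B)\big|\,dr,\qquad \int_{s-1<B<s}f_r[1-\Omega]^\circ\,dr .
$$

### 4.2. Proof of Theorem 2

Regard $c$ as a function of $s=\Lambda(t)$. Write $dr=ds\,\mathrm{vol}_s(dr)$, where $\mathrm{vol}_s$ is carried by $\{B=s\}$.

*Step 1: the part weighted by $\Omega$.* Computing the joint density of $(B,T)$ in two ways gives
$$
\int1\{S>c\}\,f_r[\Omega](\tau)\,\mathrm{vol}_s(dr)=g_m(\tau)\bar G(c)+\tau^{m-1}F(s+\tau,\tau,c). \tag{7}
$$
For almost every $s$ this holds for all $\tau>0$ and all rational $c$, because both sides are continuous in $\tau$. The left side is monotone in $c$ and the right side is continuous in $c$. So (7) holds for all $c$, and also with $S\ge c$ in place of $S>c$. In particular it holds with $\phi$ in place of the indicator and $c=c(s)$.

By Lemma 1, the last term of (7), as a function of $\tau$, equals
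$$
N_0(s,c)\,g_m+g_m*N_1(s,\cdot,c),
$$
where, by Lemma 2,
$$
|N_0|\le C\eta,\qquad |N_1(s,\tau,c)|\le C\eta(1+\tau)^{-2}. \tag{8}
$$
The bounds (8) also hold for $n\partial_sN_i$. They hold for $\partial_cN_i$ when $c$ lies in a compact subset of $(0,\infty)$. By (6), $\mathbb E_s(\phi\Omega)=(g_m*\Psi_1)(s)$, where
$$
\Psi_1(s)=\bar G(c(s))+N_0(s,c(s))+\int_0^\infty N_1(s-\tau,\tau,c(s-\tau))\,d\tau .
$$

*Step 2: the part weighted by $1-\Omega$.* By (6) and Lemma 1,
$$
\mathbb E_s\{\phi(1-\Omega)\}=\{g_m*(d_\phi+R_\phi)\}(s),
$$
where
$$
d_\phi(s)=\int\phi\,f_r[1-\Omega]^\circ\,\mathrm{vol}_s(dr),\qquad
R_\phi(s)=\int_{B<s}\phi\,\mathcal Kf_r[1-\Omega](s-B)\,dr .
$$
Lemma 3 shows that $R_\phi$ is negligible and that $d_\phi$ is uniformly locally integrable.

Apply the same identity to the constant test $1$. Its left side $\mathbb E_s(1-\Omega)$ is the convolution of $g_m$ with $g_{M-m}*(1+\partial_s)^M\mathbb E_s(1-\Omega)$, which is negligible by Lemma 2(i). By the uniqueness in Lemma 1, $d_1+R_1$ is negligible. Hence $d_1$ is negligible, and so is $d_\phi$, since $0\le d_\phi\le d_1$.

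*Step 3: the solution stays in $(0,1)$.* By Theorem 1(a), $\mathbb E_s\phi=\gamma$ for almost every $s<\Lambda(t^*)$. Since $g_m*\gamma=\gamma$, Lemma 1 gives
$$
\bar G(c(s))+N_0(s,c(s))+\int_0^\infty N_1(s-\tau,\tau,c(s-\tau))\,d\tau=\gamma+\text{negligible} \tag{9}
$$
for almost every such $s$. By (8), $|\bar G(c(s))-\gamma|\le C\eta$.

The coefficient $f_r[1]^\circ$ is $w(r)$ times a function of $D$. So $\mu_t$ is proportional to $f_r[1]^\circ\,\mathrm{vol}_s(dr)$. Dividing (7) by $g_m(\tau)$ and letting $\tau\to0$, we obtain
$$
\zeta(t)=\mu_t(\phi)=\frac{\bar G(c(s))+N_0(s,c(s))+d_\phi(s)}{1+N_0(s,-\infty)+d_1(s)}=\gamma+O(\eta)
$$
for almost every $t<t^*$. By continuity this holds for every $t<t^*$. If $t^*$ were finite, then for large $n$ the function $\zeta$ would lie in $(0,1)$ on a neighbourhood of $t^*$, contrary to the definition of $t^*$. So $t^*=\infty$. This proves (a), and (b) follows from the bound on $\bar G(c(s))-\gamma$.

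*Step 4: nesting.* Let $c$ and $c'$ correspond to levels $\gamma$ and $\gamma'\ge\gamma+1/n$. By (b), they take values in a compact set on which $|\bar G'|$ is bounded below. Subtracting their equations (9) gives
$$
\bar G(c'(s))-\bar G(c(s))=\gamma'-\gamma+O(\eta\|c-c'\|_\infty)+\text{negligible}.
$$
This implies first that $\|c-c'\|_\infty\le C(\gamma'-\gamma)$, and then that $c'<c$ almost everywhere. This proves (c). ∎

### 4.3. Proof of Theorem 3

Fix $b\in\mathbb R$ and put $\omega_b=\operatorname{ess\,sup}_s|c(s+b)-c(s)|$. Subtract (9) at $s$ from (9) at $s+b$, and use the derivative bounds that follow (8). This gives
$$
\omega_b\le C\eta\,\omega_b+C\eta|b|/n+\text{negligible}.
$$
For large $n$ the first term on the right can be absorbed. By Fubini's theorem, there is an $s_0$ within distance 1 of $\Lambda(n\alpha^2/2)$ such that
$$
|c(s)-c(s_0)|\le C\eta|s-s_0|/n+\text{negligible}\qquad\text{for almost every }s,
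$$
and such that (b) of Theorem 2 holds at $s_0$.

Under $\mathcal H_0$,
$$
|A-\Lambda(n\alpha^2/2)|\le\frac n2\left|\log\frac{2Q}{n\alpha^2}\right|,\qquad \frac{2Q}{\alpha^2}\sim\chi_n^2 .
$$
With Lemma 2(i), this shows that $|B-s_0|\le Cn^{1/2+\delta}$ outside an event of negligible probability. Outside that event,
$$
|c(B)-c(s_0)|\le\epsilon_n:=Chn^{-1/2+2\delta}.
$$
By Lemma 2, the null probability that $S$ lies within $\epsilon_n$ of $c(s_0)$ is $O(\epsilon_n)$. So the test $\phi'=1\{S>c(s_0)\}$ satisfies $\mathbb E|\phi-\phi'|\le C\epsilon_n$.

Since $\mathbb E\phi=\gamma$, the size of $\phi'$ is $\gamma+O(\epsilon_n)$. The tests $\phi'$ and $\phi_\alpha$ are nested, so $\mathbb E|\phi'-\phi_\alpha|=|\mathbb E\phi'-\gamma|$. Therefore $\mathbb E|\phi-\phi_\alpha|\le C\epsilon_n$ under $\mathcal H_0$.

To pass to the alternative, use formulas (12) and (13) below with $\alpha$ in place of $a$, so that the $z_i$ are independent standard normal variables. The log-likelihood ratio is a sum of independent terms
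$$
v_i\dot\ell_i+O\{v_i^2(1+z_i^2)\},
$$
where $\mathbb E\dot\ell_i=0$, $|\dot\ell_i|\le C(1+z_i^2)$, $\sum v_i^2\le\lambda_0$ and $\max v_i^2\le\lambda_0h$. For fixed $j$ and large $n$, its $j$th exponential moment is at most $\prod_i(1+C_jv_i^2)$, which is bounded uniformly in $\alpha$. Hölder's inequality gives
$$
\mathbb E_{\beta,\alpha}|\phi-\phi_\alpha|\le C_j\,\epsilon_n^{1-1/j}.
$$
The test $\phi$ does not depend on $\delta$. We may therefore run the argument with $\delta/3$ in place of $\delta$ and take $j$ large. ∎

## 5. Discussion

In samples covered by Theorem 2, each of the four tests has a unique exact version based on $D$. With leverages of order $n^{-1}$, exactness costs no power through order $n^{-1}$. Size then need not govern the choice among the statistics.

Two features of the model make this possible. The inequality $D\le Q(\varepsilon)$ makes the similarity equation triangular. In addition, the model stays regular both as $\alpha\to0$ and as $\alpha\to\infty$, which keeps the solution in $(0,1)$ on the whole half-line.

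Inverting the tests gives confidence sets for $\beta_2$ with coverage exactly $1-\gamma$. After reparametrisation this includes the median life at any given covariate value. For $k=1$ the proofs also apply to the signed statistics $\operatorname{sign}(\hat\beta_2)|S_j|^{1/2}$, with $\bar G$ the normal tail function, and give exact one-sided tests. Since the size is $\gamma$ conditionally on $Q(\varepsilon)$, the tests remain exact whenever the vector $(\sinh(\varepsilon_i/2))_{i\le n}$ has a spherically symmetric density.

The results have limits. The number of regressors is fixed, and the proof gives no useful numerical value for $n_0$. For a particular small design, Theorem 1 reduces the question to whether the solution of (5) stays in $[0,1]$; we have not solved that equation numerically. Theorems 2 and 3 concern the roots of the likelihood equations specified in Section 2, and we do not prove that these are global maxima. Censored samples are not covered.

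## Appendix A. Proof of Lemma 2

By invariance we take $\beta=0$.

**Coordinates.** Put
$$
a=\Big(\frac{2Q}n\Big)^{1/2},\quad \sigma=\frac a{\sqrt{4+a^2}},\quad z_i=\frac2a\sinh\frac{\varepsilon_i}2,\quad
\xi_i=(1-\sigma^2+\sigma^2z_i^2)^{1/2},\quad\theta_i=\frac{z_i}{\xi_i}.
$$
Then $\cosh(\varepsilon_i/2)=a\xi_i/(2\sigma)$ and $\tanh(\varepsilon_i/2)=\sigma\theta_i$. Both $\xi_i$ and $|\theta_i|$ are at most $\max(1,|z_i|)$. Under $P_s$, the number $\sigma\in(0,1)$ is fixed and $z$ is uniform on the sphere of radius $\sqrt n$.

Let $\partial=\xi\,\partial/\partial z$, and let $Y_0=\partial/\partial\log a$ at fixed $z$. Direct calculation gives
$$
\partial z=\xi,\qquad\partial\xi=\sigma^2z,\qquad\partial\theta=1-\sigma^2\theta^2,
$$
$$
Y_0\sigma=\sigma(1-\sigma^2),\qquad Y_0\xi=\sigma^2(\theta^2-1)\xi,\qquad Y_0\theta=\sigma^2(1-\theta^2)\theta .
$$
So the algebra $\mathcal P$ of polynomials in $(\sigma,z,\xi,\theta)$ is closed under $\partial$, under $z\,\partial/\partial z=\theta\partial$, and under $Y_0$. Its members grow polynomially in $z$, uniformly in $\sigma$. This is the source of the uniformity in $\alpha$. Also
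$$
a^2\Lambda'(Q)=1/\kappa,\qquad n\partial_s=\kappa Y_0,\qquad \kappa=\frac{1+2\sigma^2}{1+\sigma^2}. \tag{10}
$$

For $1\le l\le p$ define vector fields tangent to the sphere by
$$
Y_l=\sum_i(x_{il}\xi_i-e_lz_i)\frac{\partial}{\partial z_i},\qquad e_l=\frac1n\sum_ix_{il}z_i\xi_i .
$$
The divergence of $Y_l$ on the sphere is $\sigma^2\sum_ix_{il}\theta_i(1-z_i^2/n)-(n-1)e_l$. A *word* is a product of operators from $Y_0,\dots,Y_p$.

**Centred sums.** For $f\in\mathcal P$ let $\bar f$ be its mean when $z$ is standard normal. A *centred sum of degree $j\ge1$* is $\Sigma=\sum_io_i\{f(z_i)-\bar f\}$, where $o_i$ is a fixed monomial of degree $j$ in $x_i$. Note that $\|o\|_2^2\le ph^{j-1}$. Under $P_s$, for each fixed $\nu$ and large $n$,
$$
\|\Sigma\|_{L^\nu}\le C_\nu h^{(j-1)/2},\qquad|\mathbb E_s\Sigma|\le C\|o\|_1/n. \tag{11}
$$

To see this, write a standard Gaussian vector as $\varrho z$, with $\varrho$ independent of $z$. For the Gaussian vector the first bound is the Marcinkiewicz–Zygmund inequality, and the mean is zero. Now expand $f(\varrho z_i)$ in $\log\varrho$. The variable $\log\varrho$ has mean $O(n^{-1})$ and $L^\nu$ norm $O(n^{-1/2})$, and $\|o\|_1\le\sqrt n\|o\|_2$. Both bounds in (11) follow.

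**The cutoff.** Choose a large integer $K$ and put $L=n^{\delta'}$. Below, the exponent in $L^C$ depends only on $K$ and $p$. We choose $\delta'$ last, so small that all these powers are less than $n^{\delta/10}$.

List the finitely many centred sums of degree at most three that occur below, together with their first $K$ derivatives under $Y_0$, which are again centred sums. Divide each one of degree $j$ by $h^{(j-1)/2}$, and add $z_1,\dots,z_n$ to the list. Let $\mathcal G$ be the set on which every listed quantity is less than $2L$ in absolute value. Let $\Omega$ be the product, over the list, of a fixed smooth bump function evaluated at the quantity divided by $L$. The bump equals 1 on $[-1,1]$ and 0 outside $[-3/2,3/2]$.

By (11) and Markov's inequality, the event that some listed quantity reaches $L$ in absolute value has negligible probability. Any fixed word applied to $1-\Omega$ vanishes off this event and is bounded by a power of $n$. This proves the first sentence of Lemma 2(i).

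Write $\mathcal O(\epsilon)$ for a function that, together with its images under all words of length at most $K$, is bounded on $\mathcal G$ by $L^C\epsilon$. A listed centred sum of degree $j$ is $\mathcal O(h^{(j-1)/2})$. For powers of $Y_0$ this holds by the definition of $\mathcal G$. Otherwise use
$$
Y_l\Sigma=\sum_io_ix_{il}\,\partial f(z_i)-e_l\sum_io_i\theta_i\,\partial f(z_i),
$$
and bound this expression and its further derivatives term by term, using $\sum_i|o_ix_{il}|\le ph^{(j-1)/2}$ and $e_l=\mathcal O(n^{-1/2})$. In fact $ne_l$ is a centred sum of degree one, so $e_l=\mathcal O(n^{-1})$. The divergences of the $Y_l$ are $\mathcal O(1)$.

**Expansion of the statistics.** Write $\beta=2\sigma b$ and $v_i=x_i^\top b$. Define
$$
\mathcal Q(b)=\frac12\sum_i\Big\{\Big(z_i\cosh\sigma v_i-\xi_i\frac{\sinh\sigma v_i}{\sigma}\Big)^2-z_i^2\Big\},\qquad
\mathcal J(b)=\sum_i\log(\cosh\sigma v_i-\sigma\theta_i\sinh\sigma v_i). \tag{12}
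$$
Then $Q(\varepsilon-X\beta)=Q(\varepsilon)+a^2\mathcal Q(b)$, and
$$
\mathcal L(b):=\ell(2\sigma b)-\ell(0)=\mathcal J(b)-\tfrac n2\log\{1+2\mathcal Q(b)/n\}.
$$
Put $\dot\ell=z\xi-\sigma^2\theta$. Gaussian integration by parts gives
$$
\mathcal I:=\overline{\dot\ell^{\,2}}=\overline{\partial\dot\ell}=1+\sigma^4\overline{\theta^2}\in[1,2],\qquad \mathcal I=\sigma^2\psi(a). \tag{13}
$$

Expand (12) in $v_i$ on the ball $\|b\|\le L^2$, where $|v_i|\le1$. The Taylor coefficients belong to $\mathcal P$, and their parity in $z$ is that of their order. Thus the cubic terms are centred sums of degree three. The remainders carry weights $\|x_i\|^4$, whose sum is at most $ph$. Hence, together with any fixed number of derivatives in $b$,
$$
\begin{aligned}
\mathcal Q(b)&=-b^\top\textstyle\sum_ix_iz_i\xi_i+\tfrac12b^\top\{(1+\sigma^2)I+\Sigma^{Q}\}b+\mathcal O(h),\\
\mathcal L(b)&=b^\top\textstyle\sum_ix_i\dot\ell_i-\tfrac12b^\top\{\mathcal I\,I+\Sigma^{L}\}b+\mathcal O(h).
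\end{aligned}
$$
The entries of $\Sigma^Q$ and $\Sigma^L$ are centred sums of degree two of even functions.

On $\mathcal G$, both $\mathcal Q$ and $-\mathcal L$ are uniformly convex on the ball, and their gradients at zero are $O(L)$. Each therefore has exactly one stationary point in the ball, of norm $O(L)$. The same is true under the restriction $b_2=0$. It follows that the stationary points $\hat b$ and $\tilde b$ of $\mathcal L$ are the roots selected in Section 2. Let $\check b$ be the restricted minimiser of $\mathcal Q$. Implicit differentiation shows that all three are $\mathcal O(1)$.

We have $\nabla\mathcal L(\tilde b)=\mathsf H(\hat b-\tilde b)$, where $\mathsf H=\mathcal I\,I+\Sigma^L+\mathcal O(h)$ is an averaged negative Hessian. The first block of this gradient is zero, so
$$
\hat b_1-\tilde b_1=-\mathsf H_{11}^{-1}\mathsf H_{12}\hat b_2 .
$$
Moreover, $\sigma^2\psi(\hat\alpha)$ and $\sigma^2\psi(\tilde\alpha)$ both equal $\mathcal I+\mathcal O(n^{-1})$. Substituting in the four statistics, and using Taylor's formula for $S_1$, gives
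$$
S_j=\hat b_2^\top A_j\hat b_2,\qquad A_j=\mathcal I\,I+\iota_j\Sigma^L_{22}+\mathcal O(h),\qquad(\iota_1,\iota_2,\iota_3,\iota_4)=(1,0,2,1),
$$
with $A_j$ symmetric. Similarly, by (10),
$$
T=\tfrac12\check b_1^\top A_0\check b_1,\qquad A_0=\kappa^{-1}\{(1+\sigma^2)I+\Sigma^Q_{11}\}+\mathcal O(h).
$$
In particular $T\le L^C$ on $\mathcal G$, which completes Lemma 2(i).

Define $\Xi=(\Xi_1,\Xi_2)=(A_0^{1/2}\check b_1,\,A_j^{1/2}\hat b_2)\in\mathbb R^p$. Then $T=\|\Xi_1\|^2/2$ and $S=\|\Xi_2\|^2$ exactly on $\mathcal G$. With $x_i=(x_i^{(1)},x_i^{(2)})$ partitioned as $X$ is,
$$
\Xi=\Xi^0+\mathcal B+\mathcal O(h),\qquad
\Xi^0=\Big(\frac{\sum_ix_i^{(1)}z_i\xi_i}{\sqrt{1+2\sigma^2}},\ \frac{\sum_ix_i^{(2)}\dot\ell_i}{\sqrt{\mathcal I}}\Big). \tag{14}
$$
Each component of $\mathcal B$ is a bounded linear combination of products of two centred sums. One factor has degree two and an even function, and the other has degree one and an odd function. For Gaussian $z$, the vector $\Xi^0$ has covariance $I_p$, because $\overline{z^2\xi^2}=1+2\sigma^2$ and $X^\top X=I_p$.

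**The density of $\Xi$.** Let $p_s$ be the density of $\Xi$ under $\Omega\,dP_s$, and let $\hat p_s(t)=\mathbb E_s(\Omega e^{it^\top\Xi})$ for $t\in\mathbb R^p$.

By (14), the matrix $(Y_l\Xi)_{l\le p}$ differs on $\mathcal G$ by $O(h^{1/2}L^C)$ from a diagonal matrix with entries $(1+\sigma^2)/\sqrt{1+2\sigma^2}\ge1$ and $\sqrt{\mathcal I}\ge1$. So there are combinations $Z_l$ of $Y_1,\dots,Y_p$ with $Z_l\Xi_{l'}=1\{l=l'\}$, whose coefficients and divergences are controlled by powers of $L$. We integrate by parts repeatedly along the $Z_l$, as in Malliavin calculus (Nualart, 2006). Terms in which $\Omega$ is differentiated are negligible. We obtain
$$
|Y_0^i\hat p_s(t)|\le L^C(1+\|t\|)^{i-j},\qquad i+j\le K-2. \tag{15}
$$

Next we show that
$$
|\hat p_s(t)-e^{-\|t\|^2/2}|\le hL^C(1+\|t\|)^6. \tag{16}
$$
By (14), $\hat p_s(t)$ equals $\mathbb E_s\{e^{it^\top\Xi^0}(1+it^\top\mathcal B)\}$ up to an error of this size. Condition on all the $|z_i|$, so that the signs are independent and symmetric. Write $t^\top\Xi^0=\sum\pm m_i$, and write an odd factor of $\mathcal B$ as $\sum\pm m_i'$. The two conditional expectations needed are
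$$
\prod_i\cos m_i\qquad\text{and}\qquad \mathrm i\sum_im_i'\sin m_i\prod_{l\ne i}\cos m_l .
$$
They equal $e^{-\sum m_i^2/2}$ and $\mathrm i(\sum m_i'm_i)e^{-\sum m_i^2/2}$, with errors of $L^2$ norm $O\{h(1+\|t\|)^5\}$.

Now $\sum m_i^2-\|t\|^2$ is a combination of centred sums of degree two. So is $\sum m_i'm_i$, after subtracting a constant. Expand to first order in these sums and in the even factors of $\mathcal B$. By (11), the linear terms have mean $O(n^{-1})$ and the quadratic remainders have mean $O(h)$, up to powers of $1+\|t\|$ not exceeding six. This proves (16).

Apply Fourier inversion, using (16) for $\|t\|$ below a sufficiently small power of $n$ and (15) above it. For $K$ large, $p_s$ differs from the standard normal density by at most $hn^{\delta/4}$. By (15), the derivatives of $p_s$ in $(\Xi,\log a)$ of order up to $K-p-3$ are bounded by $L^C$.

The interpolation inequality $\|\nabla^jf\|_\infty\le C\|f\|_\infty^{1-j/K'}\|\nabla^{K'}f\|_\infty^{j/K'}$, with $K'=K-p-3$ large, now bounds all derivatives of the difference of order up to $3M+2$ by $hn^{\delta/2}$. Since $p_s$ is supported in a ball of radius $L^C$, these derivatives are at most $C\eta(1+\|\Xi\|)^{-2p-6}$.

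Finally, integrate over $\|\Xi_2\|^2>c$ and pass to polar coordinates in $\Xi_1$, as in (3). Together with (10), this gives Lemma 2(ii). The derivative in $c$ is an integral over the sphere $\|\Xi_2\|^2=c$ and obeys the same bounds. ∎

## Appendix B. Proof of Lemma 3

Fix $r\ne0$ and a line $\varepsilon=r+\rho\omega$ with $\omega\in V$. Rescaling $\omega$ multiplies $H_\omega$ by a constant, so we may take $\|\omega\|_\infty=1$ when estimating relative derivatives. Primes denote derivatives in $\rho$, and $\sigma^{-2}=1+2n/Q$ is evaluated at the current point $\varepsilon$. Define
$$
\nu(\varepsilon)=\min_{\omega\in V,\ \|\omega\|_\infty=1}\frac{\sum_i\omega_i^2\cosh\varepsilon_i}{Q+2n}\le1 .
$$

**Derivatives along the line.** Call a positive function $f$ *$b$-tame* if $|f^{(j)}|\le C_jb^jf$ for every $j$, at the point considered. This property is preserved by products, fixed real powers and positive mixtures.

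We have $|Q^{(j)}|\le Q''$ for $j\ge2$. This is the self-concordance property exploited by Bach (2010). Also $Q''\le Q/\sigma^2$ and $|Q'|\le Q/\sigma$. So $Q$ is $\sigma^{-1}$-tame, and so is $Q_\iota=(1-\iota)D+\iota Q$ for $0\le\iota\le1$. Since $|t^j\Lambda^{(j+1)}(t)|\le C_j\Lambda'(t)$, the function $\Lambda'(Q_\iota)$ is also $\sigma^{-1}$-tame.

The functions
$$
\frac{Q'}\rho=\int_0^1Q''(\iota\rho)\,d\iota,\qquad \frac{Q-D}{\rho^2}=\int_0^1(1-\iota)Q''(\iota\rho)\,d\iota
$$
are 1-tame. For $u=\operatorname{sign}(\rho)(2T)^{1/2}$ we have
$$
\Big(\frac u\rho\Big)^2=2\,\frac{Q-D}{\rho^2}\int_0^1\Lambda'(Q_\iota)\,d\iota,\qquad u'=\Lambda'(Q)\,\frac{Q'}\rho\,\frac\rho u .
$$
Hence $u/\rho$ and $u'$ are $\sigma^{-1}$-tame. The weight $\varpi$ is $(n/\sigma)$-tame.

Differentiation along $2\sigma$ times the $l$th column of $X$ is the operator $Y_l+e_lY_0$. So the $j$th derivative of $\Omega$ in $\rho$ is at most $n^C\sigma^{-j}$ for $j\le j_0:=2M+q$.

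**A lower bound for $u'$.** We claim that, for an absolute constant $c_1>0$,
$$
u'(1+|u|)\ge c_1\nu/\sigma. \tag{17}
$$
From $Q'(0)=0$ and $|Q'''|\le Q''$ we get $|Q'|\ge e^{-1}\min(|\rho|,1)\,Q''$. We also have $Q''/Q\ge\nu/\sigma^2$ and $|uu'|=|T'|\ge n|Q'|/(3Q)$. These inequalities give (17) when $|\rho|\ge1$.

Suppose that $0<|\rho|<1$. By convexity $Q-D\le\rho Q'$, so $Q'^2/(Q-D)\ge Q''/e$. Also $\min(T,1)\le n(Q-D)/Q$, as one sees by separating the cases $Q-D\le Q/2$ and $Q-D>Q/2$. Therefore
$$
\{u'(1+|u|)\}^2\ge\frac{T'^2}{2\min(T,1)}\ge\frac{n}{18e}\,\frac{Q''}Q\ge\frac{\nu^2}{18e\,\sigma^2}.
$$
The case $\rho=0$ follows by continuity. This proves (17).

**From lines to the kernel.** Let $\mathcal E$ be the support of $1-\Omega$. Let $H_\omega$ and $H_\omega^1$ be the functions in (3) for the weights $(1-\Omega)\varpi$ and $\varpi$. Since $d/du=(u')^{-1}d/d\rho$, the preceding estimates give
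$$
\Big|\frac{d^jH_\omega}{du^j}\Big|\le n^C\nu^{-j_0}(1+|u|)^j\,1_{\mathcal E}\,H_\omega^1(u),\qquad j\le j_0. \tag{18}
$$
Let $f_r^*$ be the density of $T$ under $n^C\nu^{-j_0}1_{\mathcal E}\varpi\,dv$, and write $f_r[1-\Omega]=\tau^{m-1}F_r(\tau)$.

For $\tau\ge1$ we have $d/d\tau=u^{-1}d/du$. By (18), the derivatives of $f_r[1-\Omega]$ of order at most $M$ are then bounded by $Cf_r^*(\tau)$.

Near zero we use the inequality
$$
\sup_{[0,2]}|H|\le C\sum_{j\le q}\int_0^2|H^{(j)}(u)|\,u^{q-1}\,du .
$$
It follows from Taylor's formula with integral remainder, averaged over base points in $[1,2]$. Applying it to the first $2M$ derivatives of $H$, and using (18), gives $\|F_r\|_{C^M[0,2]}\le C\int_0^2f_r^*$. By (2),
$$
|\mathcal Kf_r[1-\Omega](\tau)|\le Ce^{-\tau/2}\int_0^2f_r^*+C(g_{M-m}*f_r^*)(\tau),\qquad
f_r[1-\Omega]^\circ\le C\int_0^2f_r^* .
$$
Integrate over $r$, and use $\int_{B<s}f_r^*(s-B)\,dr=n^C\mathbb E_s(\nu^{-j_0}1_{\mathcal E})$. Both quantities in Lemma 3 are then at most
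$$
Cn^C\sup_s\mathbb E_s(\nu^{-j_0}1_{\mathcal E}). \tag{19}
$$

**Negative moments of $\nu$.** In the coordinates of Appendix A,
$$
\frac{\cosh\varepsilon_i}{Q+2n}=\frac{1+a^2z_i^2/2}{n(2+a^2/2)}\ge\frac1n\min\Big(\frac12,z_i^2\Big).
$$
Fix an integer $l>4j_0$. For large $n$ we have $lh\le1/2$, so any $l$ coordinates carry at most half of $\|\omega\|_2^2$ for $\omega\in V$. Also $\|\omega\|_2\ge\|\omega\|_\infty=1$. If $z_{(l)}$ is the $l$th smallest of the $|z_i|$, it follows that
$$
\nu\ge\frac1{2n}\min\Big(\frac12,z_{(l)}^2\Big).
$$
Any $l$ coordinates of $z$ have a joint density bounded by a constant, so $P_s(z_{(l)}\le\iota)\le(Cn\iota)^l$. Hence $\mathbb E_s\nu^{-2j_0}\le n^C$, uniformly in $s$. Since $P_s(\mathcal E)$ is negligible, the Cauchy–Schwarz inequality shows that (19) is negligible. ∎
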